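\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}
\usepackage{times}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Lan}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\II}{\mathcal{I}}
\renewcommand{\phi}{\varphi}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\Ok}{\mathrm{Ok}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Admissibility and unification for neighborhood logics of\\ unknown truths and false beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Moore sentence solves a system of conditions: it is consistent, and it cannot be known. We ask whether the solvability of such systems is decidable. This is the admissibility problem for rules with parameters. We consider standard modal logic, the logic of unknown truths and the logic of false beliefs, over the eight classes of neighborhood frames given by monotonicity, closure under intersections and containment of the unit. Whenever closure under intersections is not required, admissibility and unifiability with parameters are decidable, and indeed PSPACE-complete. This covers the monotone modal logic ${\bf M}$, in contrast with the recent undecidability theorem for ${\bf K}$. Together with that theorem, our results show that unifiability with parameters is undecidable exactly when both monotonicity and closure under intersections are required. As an application, over monotone models one can decide in polynomial space whether a single public announcement always leads from a given precondition to a given goal.
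\end{abstract}

\noindent Keywords: unknown truths, false beliefs, monotone modal logic, neighborhood semantics, admissible rules, unification, decidability, intersection semantics

\section{Introduction}

This paper is about solving equations in logics of unknown truths and false beliefs. We write $\bullet\phi$ for ``$\phi$ is true but unknown'', $W\phi$ for ``$\phi$ is false but believed'', and $\Box\phi$ for ``$\phi$ is known (or believed)''. Given finitely many formulas containing unknowns, we ask whether the unknowns can be replaced by formulas so that certain of the given formulas become valid and the others do not.

Some central questions about unknown truths have this form. Fitch's paradox~\cite{Fitch} rests on a formula $x$ such that $\neg(x\land\Box x)$ is valid and $\neg x$ is not. If knowledge is monotone, the Moore sentence $\bullet p$ is a solution. In van Benthem's dynamic reading of the paradox~\cite{vB04,vB09}, one asks for an announcement after which a given truth is known, and the unknown is then the announcement. In general, such a system is unsolvable exactly when a corresponding rule is {\em admissible}. When only validities are prescribed, solvability is called {\em unifiability}. Atoms that may not be replaced are called {\em parameters}.

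The logics of $\bullet$ and $W$ were axiomatized under relational semantics by Marcos~\cite{Marcos} and Steinsvold~\cite{Steinsvold}. Gilbert and Venturi~\cite{GV} gave them a neighborhood semantics. Fan~\cite{Fan} axiomatized their weaker neighborhood versions, compared the axioms and rules of these systems, and added public announcements over monotone models. A completeness theorem tells us how to check a proposed solution of a system, but it does not tell us whether there is one.

For normal modal logics the latter question has a long history. Rybakov~\cite{Rybakov} proved that admissibility is decidable for ${\bf K4}$, ${\bf S4}$ and many other transitive logics. Ghilardi~\cite{Ghilardi00} related it to unification, and Je\v{r}\'abek~\cite{Jerabek} showed that it is coNEXPTIME-complete for the standard transitive systems. Without transitivity there are few positive results; one concerns frames in which each state has at most one successor~\cite{BT}. Wolter and Zakharyaschev~\cite{WZ} proved undecidability for ${\bf K}$ with the universal modality, and Pawlowski~\cite{Pawlowski} has recently proved that unifiability is undecidable for ${\bf K}$ itself. At the other extreme, unification in the least classical modal logic ${\bf E}$ is Boolean unification with a free function symbol, which is in PSPACE~\cite{BS96,Baader}. Unification is also decidable for monotone operators on semilattices, where there is no negation~\cite{BM}. We know of no earlier decision procedure for unifiability or admissibility in the monotone modal logic ${\bf M}$, which lies between ${\bf E}$ and ${\bf K}$.

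Our main result is that both problems, with parameters, are PSPACE-complete for ${\bf M}$ and for Fan's systems ${\bf M^\circ}$ and ${\bf M^W}$. We also determine whether unifiability with parameters is decidable for each of the twelve static systems in~\cite{Fan} and each of the eight corresponding systems for $\Box$. It is decidable with monotonicity alone and with closure under intersections alone, and it is undecidable with both. The last statement is obtained by a reduction from Pawlowski's theorem. Admissibility with closure under intersections but without monotonicity is left open.

The idea for the monotone case is to inspect a solution one modal depth at a time. It turns out that the only relevant global information is the depth at which each implication between two of its formulas acquires an interpolant. This gives a game with quadratically many rounds. A further argument bounds the models needed to witness the non-validities.

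Sec.~\ref{sec.syntax} fixes the languages and their semantics. Sec.~\ref{sec.rules} states the results and puts the problems into a normal form. Sec.~\ref{sec.decision} gives the decision procedures, and Sec.~\ref{sec.lower} the lower bounds. Sec.~\ref{sec.pal} applies the results to public announcements, and Sec.~\ref{sec.conclusion} lists some remaining questions.

\section{Syntax and Semantics}\label{sec.syntax}

We fix two disjoint infinite sets of atoms, the {\em parameters} $p,\dots$ and the {\em variables} $x,y,z,q,\dots$. The semantics treats them alike.

\begin{definition}
For $O\in\{\Box,\bullet,W\}$, the language $\Lan(O)$ is given by
\[\phi::=p\mid x\mid\top\mid\neg\phi\mid\phi\land\phi\mid O\phi.\]
The {\em depth} of a formula is its maximal nesting of $O$. We write $\Diamond$ for $\neg\Box\neg$ and $\circ$ for $\neg\bullet$.
\end{definition}

A {\em model} $\M=\lr{S,N,V}$ consists of a nonempty set $S$, a function $N:S\to\mathcal{P}(\mathcal{P}(S))$ and a valuation $V$ of the atoms. Writing $\phi^\M$ for the truth set of $\phi$, the modal clauses are as follows.
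\[
\begin{array}{|lll|}
\hline
\M,s\vDash\Box\phi&\Longleftrightarrow&\phi^\M\in N(s)\\
\M,s\vDash\bullet\phi&\Longleftrightarrow&s\in\phi^\M\text{ and }\phi^\M\notin N(s)\\
\M,s\vDash W\phi&\Longleftrightarrow&s\notin\phi^\M\text{ and }\phi^\M\in N(s)\\
\hline
\end{array}
\]

\begin{definition}[Neighborhood properties]
A model has one of the following properties if the stated condition holds for all $s\in S$.
\begin{enumerate}
\item[$(m)$] $N(s)$ is closed under supersets.
\item[$(c)$] $N(s)$ is closed under binary intersections.
\item[$(n)$] $S\in N(s)$.
\item[$(t)$] Every member of $N(s)$ contains $s$.
\item[$(f)$] No member of $N(s)$ contains $s$.
\end{enumerate}
For a set $\Pi$ of properties, $\Lambda(O,\Pi)$ is the set of $\Lan(O)$-formulas valid on all $\Pi$-models.
\end{definition}

We are interested in $\Pi\subseteq\{m,c,n\}$; the properties $(t)$ and $(f)$ are auxiliary. These logics are axiomatized in~\cite{Chellas} for $\Box$, and in~\cite{Fan,Steinsvold} for $\bullet$ and $W$. We use the names of the systems from~\cite{Chellas,Fan}, but our proofs need only the semantic definitions.

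\section{Rules and their solutions}\label{sec.rules}

\begin{definition}
A {\em substitution} replaces variables by formulas and fixes all parameters. A {\em rule} $\Gamma/\Delta$ is a pair of finite sets of formulas. A substitution $\sigma$ {\em refutes} the rule in a logic $\Lambda$ if $\sigma(\gamma)\in\Lambda$ for all $\gamma\in\Gamma$ and $\sigma(\delta)\notin\Lambda$ for all $\delta\in\Delta$. The rule is {\em admissible} if no substitution refutes it. A {\em unifier} of $\Gamma$ is a substitution that refutes $\Gamma/\emptyset$, and $\Gamma$ is {\em unifiable} if it has one.
\end{definition}

Thus parameters and multiple conclusions are always allowed. Here is what we will prove.

\begin{theorem}\label{thm.main}
Let $\Lambda=\Lambda(O,\Pi)$, where $O\in\{\Box,\bullet,W\}$ and $\Pi\subseteq\{m,c,n\}$.
\begin{enumerate}
\item If $c\notin\Pi$, then admissibility and unifiability with parameters in $\Lambda$ are PSPACE-complete. Every non-admissible rule is refuted by a substitution whose depth is polynomial in the size of the rule, and every unifiable set has a unifier of at most quadratic depth.
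\item If $c\in\Pi$ and $m\notin\Pi$, then unifiability with parameters in $\Lambda$ is in EXPSPACE.
\item If $c\in\Pi$ and $m\in\Pi$, then both problems with parameters are undecidable.
\end{enumerate}
\end{theorem}

In terms of the named systems, this gives the following table.
{\small
\[
\begin{array}{|c|c|c|c|c|c|}
\hline
\text{Frame classes}&\Lan(\Box)&\Lan(\bullet)&\Lan(W)&\text{Unifiability}&\text{Admissibility}\\
\hline
\text{all},\ (n)&{\bf E},{\bf EN}&{\bf E^\circ},{\bf EN^\circ}&{\bf E^W}&\text{PSPACE-complete}&\text{PSPACE-complete}\\
(m),\ (mn)&{\bf M},{\bf EMN}&{\bf M^\circ},{\bf EMN^\circ}&{\bf M^W}&\text{PSPACE-complete}&\text{PSPACE-complete}\\
(c),\ (cn)&{\bf EC},{\bf ECN}&{\bf EC^\circ},{\bf ECN^\circ}&{\bf EC^W}&\text{in EXPSPACE}&\text{left open}\\
(mc),\ (mcn)&{\bf EMC},{\bf K}&{\bf EMC^\circ},{\bf K^\circ}&{\bf K^W}&\text{undecidable}&\text{undecidable}\\
\hline
\end{array}
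\]}

We first pass to the language $\Lan(\Box)$. Call two logics {\em variants} if the modality of each can be defined by a depth-one formula of the other, so that the two translations preserve validity and are mutually inverse up to equivalence. Such translations commute with substitutions, and hence preserve and reflect admissibility. They preserve depth and increase the number of distinct subformulas only linearly. All our upper bounds are in terms of that number. The next proof uses the invariance observations of~\cite{GV,Fan}.

\begin{proposition}\label{prop.variants}
Let $\Pi\subseteq\{m,c,n\}$.
\begin{enumerate}
\item $\Lambda(\bullet,\Pi)$ is a variant of $\Lambda(\Box,\Pi\cup\{t\})$.
\item $\Lambda(W,\Pi)=\Lambda(W,\Pi\setminus\{n\})$.
\item If $\Pi\subseteq\{m\}$, then $\Lambda(W,\Pi)$ is a variant of $\Lambda(\bullet,\Pi)$.
\item $\Lambda(W,\{c\})$ is a variant of $\Lambda(\Box,\{c,f\})$.
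\end{enumerate}
\end{proposition}

\begin{proof}
For 1, delete from each $N(s)$ the sets that omit $s$. This preserves $(m)$, $(c)$, $(n)$ and the truth of $\Lan(\bullet)$-formulas. On $(t)$-models both $\bullet\phi\lra\phi\land\neg\Box\phi$ and $\Box\phi\lra\phi\land\circ\phi$ are valid.

For 2, add $S$ to each $N(s)$. This preserves $(m)$, $(c)$ and the truth of $\Lan(W)$-formulas.

For 3, replace $N(s)$ by $\{X\mid S\setminus X\notin N(s)\}$. This involution preserves $(m)$ and exchanges the meanings of $W$ and $\bullet\neg$.

For 4, delete from each $N(s)$ the sets that contain $s$. This preserves $(c)$ and the truth of $\Lan(W)$-formulas, and $W$ coincides with $\Box$ on $(f)$-models.
\end{proof}

Until Sec.~\ref{sec.lower} we therefore work in $\Lan(\Box)$, with a fixed $\Pi$ such that
\[\Pi\subseteq\{m,n,t\}\quad\text{or}\quad\Pi\subseteq\{c,n,t\}\quad\text{or}\quad\Pi=\{c,f\}.\]
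A {\em point} is a pointed $\Pi$-model. Validity means truth at all points, and $\phi\le\psi$ means that $\phi\to\psi$ is valid.

Fix a rule $\Gamma/\Delta$, and let $\chi_1=\top,\chi_2,\dots,\chi_k$ list the subformulas of $\Gamma\cup\Delta\cup\{\top\}$. The letter $v$ ranges over truth assignments to the parameters of the rule, and $v(s)$ is the assignment at the point $s$. For $a,b\in\{0,1\}^k$, we write $\Ok(v,a,b)$ if
\begin{itemize}
\item the map $\chi_i\mapsto a_i$ respects $\top,\neg,\land$, agrees with $v$ on parameters, and gives value $1$ to all of $\Gamma$;
\item whenever $\chi_j=\Box\chi_i$, we have $a_j=b_i$ if $t\notin\Pi$, and $a_j=\min(a_i,b_i)$ if $t\in\Pi$.
\end{itemize}

\begin{definition}
Given formulas $\alpha_1,\dots,\alpha_k$, let $a_i(s)$ and $b_i(s)$ be the truth values of $\alpha_i$ and $\Box\alpha_i$ at $s$. The formulas form a {\em solution} if $\Ok(v(s),a(s),b(s))$ holds at every point $s$, and no $\alpha_i$ with $\chi_i\in\Delta$ is valid.
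\end{definition}

\begin{lemma}\label{lem.flat}
The rule is not admissible iff it has a solution. A solution of depth at most $D$ yields a refuting substitution of depth at most $D$.
\end{lemma}

\begin{proof}
Note that $\min(a_i(s),b_i(s))=b_i(s)$ when $t\in\Pi$. If $\sigma$ refutes the rule, take $\alpha_i=\sigma(\chi_i)$. Conversely, given a solution, put $\sigma(\chi_i)=\alpha_i$ whenever $\chi_i$ is a variable. By induction on $\chi_i$, the formula $\sigma(\chi_i)\lra\alpha_i$ is valid for every $i$.
\end{proof}

We will analyze a solution depth by depth, as in the step-by-step descriptions of free modal algebras~\cite{Ghilardi95,vGM}. Take a finite set of atoms containing all those under discussion. Let $F_d$ be the finite Boolean algebra of formulas in these atoms of depth at most $d$, where equivalent formulas are identified. Put $F_{-1}=\emptyset$. The {\em level} of $\phi$ is the least $d$ with $\phi\in F_d$.

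\begin{lemma}\label{lem.ext}
Let $s$ be a point, $d\ge0$ and $\NN\subseteq F_d$. Suppose that
\begin{enumerate}
\item[(i)] for all $\phi\in F_{d-1}$, we have $\phi\in\NN$ iff $s\vDash\Box\phi$;
\item[(ii)] $\NN$ is upward closed in $F_d$ if $m\in\Pi$, is closed under $\land$ if $c\in\Pi$, and contains $\top$ if $n\in\Pi$; its members are true at $s$ if $t\in\Pi$, and false at $s$ if $f\in\Pi$.
\end{enumerate}
Then some point $s'$ agrees with $s$ on $F_d$ and satisfies $\NN=\{\phi\in F_d\mid s'\vDash\Box\phi\}$.
\end{lemma}

\begin{proof}
Take disjoint $\Pi$-models such that every satisfiable member of $F_d$ holds somewhere in one of them. Add a new state $s'$ with the valuation of $s$. A set is a neighborhood of an old state if its intersection with that state's original model was one. This preserves the properties in $\Pi$, and the truth of all formulas, at the old states.

For $\phi\in F_d$, let $\hat\phi$ consist of the old states satisfying $\phi$, together with $s'$ if $s\vDash\phi$. The map $\phi\mapsto\hat\phi$ is a Boolean embedding. Let $N(s')$ be $\{\hat\phi\mid\phi\in\NN\}$, closed under supersets if $m\in\Pi$. By (ii), we obtain a $\Pi$-model in which $\hat\phi\in N(s')$ iff $\phi\in\NN$. By (i) and induction on formulas of depth at most $d$, the truth set of $\phi$ is $\hat\phi$. Both assertions follow.
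\end{proof}

\section{Decision procedures}\label{sec.decision}

\subsection{Systems excluding monotonicity}

Assume that $m\notin\Pi$. In this case it is enough to guess which formulas of a solution are equivalent and how their levels are ordered. For ${\bf E}$ this is the idea of the combination method of Baader and Schulz~\cite{BS95,BS96}. To handle $(c)$, we apply it to all conjunctions of these formulas.

Let $\II$ consist of the nonempty subsets of $\{1,\dots,k\}$ if $c\in\Pi$, and of the singletons otherwise. We write $i$ for $\{i\}$.

\begin{definition}
A {\em layering} is an equivalence relation on $\II$ together with a natural number, the {\em rank}, for each class. Given a layering and an assignment $v$, two players play rounds $d=0,1,\dots$. In round $d$, Solver chooses a bit for each class of rank $d$, and then Opponent does the same. Write $a_I$ and $b_I$ for their respective choices on the class of $I$. The play is {\em legal} if, for all $I,J\in\II$,
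\[
\begin{array}{llll}
\min(b_I,b_J)\le b_{I\cup J}&\text{if }c\in\Pi,\qquad&b_1=1&\text{if }n\in\Pi,\\
b_I\le a_I&\text{if }t\in\Pi,&b_I\le1-a_I&\text{if }f\in\Pi.
\end{array}
\]
Solver wins if $a_I=\min_{i\in I}a_i$ for all $I$, and either the play is illegal or $\Ok(v,a,b)$ holds. A play, including its $v$, is {\em good} if it is legal and Solver has a winning strategy at each of its positions.
\end{definition}

\begin{proposition}\label{prop.nonmon}
$\Gamma$ is unifiable iff there is a layering for which Solver has a winning strategy for every $v$. If $c\notin\Pi$, then $\Gamma/\Delta$ is not admissible iff there are such a layering and a set $X$ of at most $k^2+k$ good plays such that
\begin{itemize}
\item for any inequivalent $i,j$, some play in $X$ has $a_i\ne a_j$;
\item for any $\chi_i\in\Delta$, some play in $X$ has $a_i=0$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $\alpha_1,\dots,\alpha_k$ is a solution, and put $\alpha_I=\bigwedge_{i\in I}\alpha_i$. Call $I$ and $J$ equivalent if $\alpha_I$ and $\alpha_J$ are, and let the rank of $I$ be the level of $\alpha_I$.

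At the start of round $d$, Solver holds a point $s$ with $v(s)=v$ at which the bits played so far are the values of the corresponding $\alpha_I$ and $\Box\alpha_I$. She plays the values at $s$ of the $\alpha_I$ of rank $d$. After Opponent's reply she forms
\[\NN=\{\phi\in F_{d-1}\mid s\vDash\Box\phi\}\cup\{\alpha_I\mid I\text{ has rank }d\text{ and }b_I=1\}.\]
This set satisfies (i) of Lemma~\ref{lem.ext}. If it also satisfies (ii), she replaces $s$ by the point $s'$ given there. Otherwise she keeps $s$ and plays its values to the end. In either case her bits are the values of the $\alpha_I$ at her last point, so $a_I=\min_{i\in I}a_i$.

In a legal play, (ii) never fails. This is immediate for $(n)$, $(t)$ and $(f)$. For $(c)$, induction from round $0$ shows that $\NN$ consists of the $\alpha_I$ of rank at most $d$ with $b_I=1$, and this set is closed under $\land$. So in a legal play all bits come from the last point, and $\Ok(v,a,b)$ holds. Hence the strategy is winning.

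If $c\notin\Pi$, the same argument works when the strategy is started in any round. So the play $(v(s),a(s),b(s))$ is good for every point $s$. Choose one point separating each pair of inequivalent formulas $\alpha_i,\alpha_j$, and one falsifying each $\alpha_i$ with $\chi_i\in\Delta$. Their plays form $X$.

\medskip

Conversely, let a layering and $X$ be given, where $X=\emptyset$ in the case of unifiability. Take a fresh variable $q_u$ for each $u\in X$. The {\em guide} of a point is the first $u$ such that $q_u$ is true there, if there is one. We define one formula $\alpha_I$ for each class, by recursion on the rank $d$. At a point $s$, the assignment $v(s)$ and the values of the $\alpha_J$ and $\Box\alpha_J$ of smaller rank describe a position, which by induction is winning for Solver. Let her copy the guide's move in round $d$ if there is a guide and this move is winning. Otherwise let her make the first winning move. The bit she chooses for $I$ is expressed by a Boolean combination $\alpha_I$ of the parameters, the $q_u$, and the earlier $\alpha_J$ and $\Box\alpha_J$.

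Solver wins all the resulting plays, so $\alpha_I\lra\bigwedge_{i\in I}\alpha_i$ is valid. It follows that the play at every point is legal, and therefore satisfies $\Ok$. This settles the case $\Delta=\emptyset$.

Otherwise, form a model on $X$ in which $u$ has its own parameter assignment, $q_u$ holds only at $u$, and
\[N(u)=\{T_i\mid b_i=1\text{ in }u\},\quad\text{where }T_i=\{w\in X\mid a_i=1\text{ in }w\}.\]
Good plays are legal and have $a_1=1$, so this is a $\Pi$-model. Inequivalent indices have different sets $T_i$, so $T_i\in N(u)$ iff $b_i=1$ in $u$. By induction on the rounds, the play at the state $u$ is $u$ itself. Hence no $\alpha_i$ with $\chi_i\in\Delta$ is valid.
\end{proof}

Only the order of the ranks matters, so we may assume that they are below $|\II|$. We can guess the layering and $X$, and evaluate positions of the game, in space polynomial in $|\II|$. By Savitch's theorem we obtain the following.

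\begin{theorem}\label{thm.nonmon}
Let $\Pi\subseteq\{c,n,t\}$ or $\Pi=\{c,f\}$. Then unifiability in $\Lambda(\Box,\Pi)$ is in EXPSPACE. If $c\notin\Pi$, then admissibility is in PSPACE, and every non-admissible rule is refuted by a substitution of depth less than $k$.
\end{theorem}

\subsection{Systems including monotonicity}

Now assume that $m\in\Pi\subseteq\{m,n,t\}$. To see what is new, consider the formulas
\[\Box(p\land x)\to x\qquad\text{and}\qquad x\to\Box(p\lor x).\]
Both boxed formulas contain the unknown, and yet $x\mapsto\Box p$ is a unifier. It works because $p$ lies between $p\land x$ and $p\lor x$ and has smaller depth. Thus the value of $\Box\alpha_i$ can be settled below the level of $\alpha_i$, through formulas which the rule does not mention. We need to keep track of such partial information.

\subsubsection{Certificates}

A {\em literal} is a symbol $i^+$ or $i^-$, where $1\le i\le k$. A {\em record} is a set of literals that contains at most one of $i^+,i^-$ for each $i$. A record containing one of them for every $i$ is {\em total}, and is identified with a vector in $\{0,1\}^k$. Records named $A$ will describe the $\alpha_i$, and records named $B$ the $\Box\alpha_i$.

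The {\em clauses} are the sets $\{i^-,j^+\}$, where $i=j$ is allowed, and also $\{1^+\}$ if $n\in\Pi$. A record {\em meets} a set of clauses if it intersects each of them.

\begin{definition}[Safety]
A {\em timetable} is a chain $O_0\subseteq\dots\subseteq O_r$ of sets of clauses such that $r\le k^2$, the set $O_r$ contains every $\{i^-,i^+\}$, and $O_0$ contains $\{1^+\}$ if $n\in\Pi$. Given a timetable, we define safety by downward recursion.
\begin{itemize}
\item For total $A$ and $B$, the triple $(v,A,B)$ is {\em $(r+1)$-safe} if $\Ok(v,A,B)$.
\item For $g\le r$, the triple $(v,A,B)$ is {\em $g$-safe} if there is a record $A'\supseteq A$ meeting $O_g$ such that $(v,A',B')$ is $(g+1)$-safe for every record $B'\supseteq B$ meeting $O_g$.
\end{itemize}
\end{definition}

Every record meeting $O_r$ is total, so this is well defined. It describes a game of polynomial length, and the following is immediate.

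\begin{fact}\label{fact.safe}
Safety is decidable in polynomial space. For $g\le r$, a $g$-safe triple remains $g$-safe when $A$ is replaced by a smaller record and $B$ by a larger one.
\end{fact}

\begin{definition}[Certificates]
A {\em certificate} consists of
\begin{itemize}
\item a timetable $O_0\subseteq\dots\subseteq O_r$;
\item a division of the {\em times} $0,\dots,D$ into consecutive nonempty intervals, the {\em rounds} $0,\dots,r$, whose last elements are called {\em deadlines};
\item a finite, possibly empty, set $X$ of {\em nodes}, and for each $u\in X$ an assignment $v(u)$ and chains of records $A_0(u)\subseteq\dots\subseteq A_D(u)$ and $B_0(u)\subseteq\dots\subseteq B_D(u)$.
\end{itemize}
Putting $B_{-1}(u)=\emptyset$, we require the following for all $u\in X$.
\begin{enumerate}
\item[(C0)] $(v,\emptyset,\emptyset)$ is $0$-safe for every $v$.
\item[(C1)] If $d$ is in round $g$, then $(v(u),A_d(u),B_{d-1}(u))$ is $g$-safe.
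\item[(C2)] If $d$ is the deadline of round $g$, then $A_d(u)$ and $B_d(u)$ meet $O_g$.
\item[(C3)] If $i^+\in B_d(u)$ and $j^-\in B_e(u)$, then some $w\in X$ has $i^+\in A_d(w)$ and $j^-\in A_e(w)$.
\item[(C4)] If $t\in\Pi$ and $i^+\in B_d(u)$, then $i^+\in A_d(u)$.
\item[(C5)] If $\chi_i\in\Delta$, then some $w\in X$ has $i^-\in A_D(w)$.
\end{enumerate}
Conditions (C0) and (C5) are required even if $X$ is empty.
\end{definition}

We will show that every solution yields a certificate, that every certificate can be made small, and that every certificate yields a solution.

\subsubsection{From solutions to certificates}

For the moment let $\alpha_1=\top,\alpha_2,\dots,\alpha_k$ be arbitrary formulas, and let $D$ be their largest level. For $0\le d\le D$, let $L_i^d$ be the greatest member of $F_d$ below $\alpha_i$, and $U_i^d$ the least member of $F_d$ above $\alpha_i$. For a point $s$, put $B_{-1}(s)=\emptyset$ and
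\[
\begin{array}{lll}
A_d(s)&=&\{i^+\mid s\vDash L_i^d\}\cup\{i^-\mid s\nvDash U_i^d\},\\[2pt]
B_d(s)&=&\{i^+\mid s\vDash\Box L_i^d\}\cup\{i^-\mid s\nvDash\Box U_i^d\}.
\end{array}
\]
Let $C_d$ consist of the clauses $\{i^-,j^+\}$ with $U_i^d\le L_j^d$, together with $\{1^+\}$ if $n\in\Pi$. Put $C_{-1}=\emptyset$. Thus $\{i^-,j^+\}\in C_d$ says that $\alpha_i\to\alpha_j$ has an interpolant of depth at most $d$.

As $d$ grows, $L_i^d$ increases and $U_i^d$ decreases, and $L_i^D=U_i^D=\alpha_i$. Using $(m)$, we see that $A_d(s)$ and $B_d(s)$ are records, that they meet $C_d$, and that they and $C_d$ increase with $d$. Moreover, $A_D(s)=a(s)$ and $B_D(s)=b(s)$.

Let $E_d(s)$ be the set of negative literals in $A_d(s)$ if $t\in\Pi$, and let it be empty otherwise. A record $B$ {\em covers $s$ at $d$} if $B_{d-1}(s)\subseteq B\cup E_d(s)$. The next lemma is the heart of the argument. It says that, apart from the effect of $(t)$, passing to the next level need reveal no more about the $\Box\alpha_i$ than the clauses force.

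\begin{lemma}\label{lem.hide}
Suppose that a record $B$ meets $C_d$ and covers $s$ at $d$. Then some point $s'$ agrees with $s$ on $F_d$ and satisfies $B_d(s')\subseteq B\cup E_d(s')$. In particular, if $d<D$, then $B$ covers $s'$ at $d+1$.
\end{lemma}

\begin{proof}
Let $J=\{i\mid i^-\notin B\cup E_d(s)\}$, and let $\NN$ be the upward closure in $F_d$ of
\[\{\phi\in F_{d-1}\mid s\vDash\Box\phi\}\cup\{U_i^d\mid i\in J\}.\]
We check the hypotheses of Lemma~\ref{lem.ext}. For (i), the only case to consider is that of $\phi\in F_{d-1}$ with $U_i^d\le\phi$ for some $i\in J$. Then $U_i^{d-1}\le\phi$. Since $B$ covers $s$ at $d$, we have $i^-\notin B_{d-1}(s)$. So $s\vDash\Box U_i^{d-1}$, and hence $s\vDash\Box\phi$. For (ii), if $n\in\Pi$, then $1^+\in B$, so $1\in J$ and $\top\in\NN$. If $t\in\Pi$, the generators of the first kind are true at $s$ by $(t)$, and those of the second kind by the definition of $J$.

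Let $s'$ be given by Lemma~\ref{lem.ext}, and note that $E_d(s')=E_d(s)$. If $i^-\in B_d(s')$, then $U_i^d\notin\NN$, so $i\notin J$, as required. If $j^+\in B_d(s')$, then $L_j^d$ lies above a generator of $\NN$, and there are two cases.
\begin{itemize}
\item $\phi\le L_j^d$, where $\phi\in F_{d-1}$ and $s\vDash\Box\phi$. Then $\phi\le L_j^{d-1}$, so $j^+\in B_{d-1}(s)$, and hence $j^+\in B$.
\item $U_i^d\le L_j^d$, where $i\in J$. Then $\{i^-,j^+\}\in C_d$ and $i^-\notin B$, so again $j^+\in B$.
\end{itemize}
The last assertion holds because $E_d(s')\subseteq E_{d+1}(s')$.
\end{proof}

This proof would fail in the presence of $(c)$, since a formula can lie above a conjunction of generators without lying above any one of them.

\begin{proposition}\label{prop.tocert}
If the rule has a solution, then it has a certificate.
\end{proposition}

\begin{proof}
Apply the above definitions to a solution. Let the deadlines be $0$ and those $d>0$ with $C_d\ne C_{d-1}$. List them as $d_0<\dots<d_r$, and put $O_g=C_{d_g}$. There are $k^2$ clauses of the form $\{i^-,j^+\}$, so $r\le k^2$. Since $\{i^-,i^+\}\in C_d$ iff $\alpha_i\in F_d$, we have $d_r=D$, and the $O_g$ form a timetable. We claim:
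\begin{quote}
If $d$ is in round $g$, and a record $B$ meets $C_{d-1}$ and covers $s$ at $d$, then $(v(s),A_d(s),B)$ is $g$-safe.
\end{quote}
The proof is by downward induction on $d$.

Suppose that $d$ is not a deadline. Then $B$ meets $C_d=C_{d-1}$, so Lemma~\ref{lem.hide} supplies a point $s'$. The time $d+1$ is still in round $g$, so $(v(s'),A_{d+1}(s'),B)$ is $g$-safe by the induction hypothesis. As $v(s')=v(s)$ and $A_d(s)=A_d(s')\subseteq A_{d+1}(s')$, the claim follows from Fact~\ref{fact.safe}.

Suppose that $d=d_g$. Take $A'=A_d(s)$, which meets $O_g$. Let $B'\supseteq B$ be a record meeting $O_g=C_d$, and apply Lemma~\ref{lem.hide} to $B'$ to obtain $s'$. If $g<r$, then $(v(s),A',B')$ is $(g+1)$-safe by the induction hypothesis and Fact~\ref{fact.safe}, as before. If $g=r$, then $A'=a(s')$ and $b(s')\subseteq B'\cup E_D(s')$. If $t\notin\Pi$, this means that $B'=b(s')$. If $t\in\Pi$, it means that $B'$ agrees with $b(s')$ at each $i$ with $a_i(s')=1$, and $\Ok$ depends on no other coordinates of $B'$. In both cases $\Ok(v(s),A',B')$ holds, because we started from a solution. This proves the claim.

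Let $X$ contain one point from each class of points agreeing on $F_{D+1}$. The claim with $B=B_{d-1}(s)$ gives (C1). With $d=0$ it gives (C0), since every $v$ occurs at some point. We noted (C2) above. In (C3) we have $u\vDash\Box L_i^d\land\neg\Box U_j^e$. By $(m)$, the formula $L_i^d\land\neg U_j^e$ is satisfiable, which gives $w$. Finally, (C4) follows from $(t)$, and (C5) from the definition of a solution.
\end{proof}

\subsubsection{Small certificates}

The witnesses required by (C3) need witnesses in turn, and the times involved may keep changing. To close this process off, we use a marking device modeled on the breakpoint construction of Miyano and Hayashi~\cite{MH}.

\begin{proposition}\label{prop.small}
If the rule has a certificate, then it has one with $|X|=O(k^6)$ and $D=O(k^7)$.
\end{proposition}

\begin{proof}
Fix a certificate. The {\em outputs} of a node $u$ are the literals of $A_D(u)$, and its {\em inputs} are the literals of $B_D(u)$. We regard them as $2k$ distinct {\em events}. The time of an event is the first $d$ at which it belongs to $A_d(u)$ or $B_d(u)$, respectively, and its round is the round of that time. Order the events of $u$ linearly by time, putting outputs before inputs of the same time. Thus an input precedes an output iff its time is strictly smaller.

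\medskip
\noindent{\em New nodes.} A node has the {\em profile} $\pi=(i,j,g,h)$ if it has the output $i^+$ in round $g$ and the output $j^-$ in round $h$. For each profile $\pi$ that occurs and each nonempty $M\subseteq\{i^+,j^-\}$, we create a new node $(\pi,M)$. It is a copy of an old node of profile $\pi$, chosen so that the largest time of an output in $M$ is as small as possible. Call this time $\mu(\pi,M)$, and call the outputs in $M$ {\em marked}. For each member of $\Delta$ we also create a copy of a witness for (C5), with $\mu=0$. There are at most $3k^2(r+1)^2+k$ new nodes. For now, their events keep the old times.

Let $u$ be a new node with inputs $i^+$ and $j^-$. By (C3), choose an old node $w$ whose outputs $i^+$ and $j^-$ come no later than the respective inputs of $u$. Let $\pi$ be the profile given by these two outputs of $w$, and let $M$ be the set of those among them whose time is less than $\mu(u)$. The {\em successor} of $u$ for $i,j$ is
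\[u'=\begin{cases}(\pi,M)&\text{if }M\ne\emptyset,\\ (\pi,\{i^+,j^-\})&\text{if }M=\emptyset.\end{cases}\]
In the second case we call the step from $u$ to $u'$ a {\em reset}. In the first case $\mu(u')<\mu(u)$, because $w$ was a candidate in the choice of $(\pi,M)$.

Form a directed graph on the events of the new nodes. Within a node, draw an arrow from each event to each later one in the linear order. Whenever $u'$ is the successor of $u$ for $i,j$, draw {\em successor arrows} from the outputs $i^+,j^-$ of $u'$ to the respective inputs of $u$. These outputs have the same rounds as in $w$, so rounds never decrease along arrows.

\medskip
\noindent{\em The graph is acyclic.} A cycle would have to use successor arrows. Following it backwards forever, we obtain nodes $u_0,u_1,\dots$ and outputs $o_l$ of $u_l$ with the following properties: $u_{l+1}$ is a successor of $u_l$, and a successor arrow leads from $o_{l+1}$ to an input of $u_l$ that precedes $o_l$. Since $\mu$ decreases at every step that is not a reset, there are infinitely many resets. Immediately after a reset, the output $o_l$ is marked.

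Suppose that $o_l$ is marked. The input of $u_l$ to which $o_{l+1}$ points precedes $o_l$, so its time is less than $\mu(u_l)$. The same then holds for the corresponding output of the node $w$ used in defining $u_{l+1}$. Hence the step to $u_{l+1}$ is not a reset, and $o_{l+1}$ is marked. So after one reset there is never another, a contradiction.

\medskip
\noindent{\em New times.} List all events round by round, in an order that extends the arrows. Insert one blank at the end of each round, and use the positions in this list as the new times. Their number is $O(k^7)$. Let $A'_d(u)$ and $B'_d(u)$ consist of the outputs and the inputs of $u$ with new time at most $d$. Keep the timetable and the assignments $v(u)$.

Conditions (C0) and (C5) are clear. Every event stays in its round, which gives (C2). The successor arrows give (C3), and the arrows within nodes give (C4).

For (C1), let $d$ be a new time in round $g$. Let $e$ be the old time of the last output of round $g$ in $A'_d(u)$, or the first old time of round $g$ if there is no such output. Then $A'_d(u)\subseteq A_e(u)$. An input of old time less than $e$ either precedes that output or belongs to an earlier round, so $B'_{d-1}(u)\supseteq B_{e-1}(u)$. Now (C1) follows from the old condition (C1) at $e$ and Fact~\ref{fact.safe}.
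\end{proof}

\subsubsection{From certificates to solutions}

\begin{proposition}\label{prop.fromcert}
A certificate with times $0,\dots,D$ yields a solution of depth at most $D$.
\end{proposition}

\begin{proof}
Take fresh variables $q_u$ for $u\in X$, and define the guide of a point as in Prop.~\ref{prop.nonmon}. By recursion on $d$, we define records $\hat A_d(s)$ and $\hat B_d(s)$ for all points $s$ simultaneously, starting with $\hat A_{-1}(s)=\hat B_{-1}(s)=\emptyset$. If $d$ is in round $g$, we maintain that
\[(v(s),\hat A_{d-1}(s),\hat B_{d-1}(s))\text{ is $g$-safe.}\tag{$*$}\]
For $d=0$ this is (C0).

Call a record $A$ {\em eligible} at $s$ if it includes $\hat A_{d-1}(s)$, the triple $(v(s),A,\hat B_{d-1}(s))$ is $g$-safe, and $A$ meets $O_g$ in case $d$ is a deadline. Any record $A'$ witnessing $(*)$ is eligible. If $s$ has a guide $u$ and $A_d(u)$ is eligible, put $\hat A_d(s)=A_d(u)$. Otherwise let $\hat A_d(s)$ be the first eligible record in some fixed order.

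This choice depends only on $v(s)$, the guide, $\hat A_{d-1}(s)$ and $\hat B_{d-1}(s)$. By induction, these are described by formulas of depth at most $d$. So there are formulas $\lambda_i^d$ and $\upsilon_i^d$ of depth at most $d$ which express $i^+\in\hat A_d(s)$ and $i^-\notin\hat A_d(s)$, respectively. Put
\[\hat B_d(s)=\{i^+\mid s\vDash\Box\lambda_i^d\}\cup\{i^-\mid s\nvDash\Box\upsilon_i^d\}.\]
We have $\lambda_i^d\le\upsilon_i^d$, and for $d>0$ also $\lambda_i^{d-1}\le\lambda_i^d$ and $\upsilon_i^d\le\upsilon_i^{d-1}$. By $(m)$, the set $\hat B_d(s)$ is therefore a record including $\hat B_{d-1}(s)$. If $d$ is not a deadline, Fact~\ref{fact.safe} gives $(*)$ for $d+1$.

Suppose that $d$ is a deadline. Then $\hat A_d$ meets $O_g$ at every point. So $\upsilon_i^d\le\lambda_j^d$ for each $\{i^-,j^+\}\in O_g$, and $\lambda_1^d$ is valid if $n\in\Pi$. Hence $\hat B_d(s)$ meets $O_g$ too. By safety, $(v(s),A',\hat B_d(s))$ is $(g+1)$-safe for some record $A'\supseteq\hat A_d(s)$. If $g<r$, Fact~\ref{fact.safe} gives $(*)$ for $d+1$. If $g=r$, then $\hat A_D(s)$ is total and thus equals $A'$, so $\Ok(v(s),\hat A_D(s),\hat B_D(s))$ holds.

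Put $\alpha_i=\lambda_i^D$, which is equivalent to $\upsilon_i^D$. Then $a(s)=\hat A_D(s)$ and $b(s)=\hat B_D(s)$, so $\Ok(v(s),a(s),b(s))$ holds at every point. If $\Delta=\emptyset$, we are done.

Otherwise, form a model on $X$ in which $u$ has the parameter assignment $v(u)$ and $q_u$ holds only at $u$. Let $N(u)$ consist of all supersets of the sets
\[T_i^e=\{w\in X\mid i^+\in A_e(w)\},\quad\text{where }i^+\in B_e(u).\]
The model has $(m)$. If $n\in\Pi$, it has $(n)$ because $1^+\in B_D(u)$. If $t\in\Pi$, it has $(t)$ by (C4).

We show by induction on $d$ that $\hat A_d(u)=A_d(u)$ and $\hat B_d(u)\supseteq B_d(u)$ for all $u\in X$. By the induction hypothesis, (C1), (C2) and Fact~\ref{fact.safe}, the record $A_d(u)$ is eligible at $u$. This gives the first assertion. Consequently the truth set of $\lambda_i^d$ is $T_i^d$, so the positive literals of $B_d(u)$ belong to $\hat B_d(u)$. If $j^-\in B_d(u)$, then by (C3) every generator $T_i^e$ of $N(u)$ contains a state where $\upsilon_j^d$ is false. So $u\nvDash\Box\upsilon_j^d$, that is, $j^-\in\hat B_d(u)$.

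By (C5), each $\alpha_i$ with $\chi_i\in\Delta$ is false somewhere in this model.
\end{proof}

\begin{theorem}\label{thm.mon}
Let $m\in\Pi\subseteq\{m,n,t\}$. Then admissibility in $\Lambda(\Box,\Pi)$ is in PSPACE. Every non-admissible rule is refuted by a substitution of depth $O(k^7)$, and every unifiable set has a unifier of depth at most $k^2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.flat} and Props.~\ref{prop.tocert}--\ref{prop.fromcert}, a rule is not admissible iff it has a certificate within the bounds of Prop.~\ref{prop.small}, and it is then refuted by a substitution of depth $O(k^7)$. By Fact~\ref{fact.safe}, such a certificate can be guessed and checked in polynomial space. Savitch's theorem gives the upper bound. If $\Delta=\emptyset$, we can keep only the timetable, taking $X=\emptyset$ and a single time in each round. Then $D=r\le k^2$.
\end{proof}

With Prop.~\ref{prop.variants}, Thms.~\ref{thm.nonmon} and~\ref{thm.mon} establish all the upper bounds in Thm.~\ref{thm.main}.

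\section{Lower bounds}\label{sec.lower}

Baader~\cite{Baader} proved PSPACE-hardness for Boolean unification with free function symbols by encoding quantified Boolean formulas. Lemma~\ref{lem.hide} lets us encode them with one monotone operator.

\begin{proposition}\label{prop.hard}
For $\Pi\subseteq\{m,n,t\}$, unifiability with parameters in $\Lambda(\Box,\Pi)$ is PSPACE-hard, even for formulas of depth one.
\end{proposition}

\begin{proof}
Consider a quantified Boolean sentence $\exists x_1\forall y_1\cdots\exists x_h\forall y_h\,\theta$. Let $Z_l$ be the set of variables quantified before $y_l$. Take distinct parameters $p$ and $p_{l,z,\epsilon}$, for $1\le l\le h$, $z\in Z_l$ and $\epsilon\in\{0,1\}$. Writing $z^1=z$ and $z^0=\neg z$, put
\[\beta_{l,z,\epsilon}=(p\land z^\epsilon)\lor(\neg p\land p_{l,z,\epsilon}).\]
Let $\Gamma$ consist of $\theta$ and the formulas
\[y_l\lra\bigwedge_{z\in Z_l}(\Box\beta_{l,z,0}\lor\Box\beta_{l,z,1})\qquad(1\le l\le h).\]

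Suppose that the sentence is true. Define $\sigma$ in the order of the quantifiers, using Boolean Skolem functions for the $x_l$ and the displayed equivalences for the $y_l$. Then $\sigma(\Gamma)$ is valid on all models.

Suppose that the sentence is false. It suffices to show that no $\sigma$ makes $\Gamma$ valid on the $\{m,n,t\}$-models. Assume that $\sigma$ does. We apply Lemma~\ref{lem.hide}, for these models, to the list $\alpha_1,\alpha_2,\dots$ consisting of $\top$ and all $\sigma(\beta_{l,z,\epsilon})$. Because of the parameters $p_{l,z,\epsilon}$, we have $\alpha_i\le\alpha_j$ only if $j=i$ or $j=1$. Hence a record meets $C_d$ as soon as it contains $1^+$ and a literal for every $i$ with $\alpha_i\in F_d$.

Start with a point satisfying $p$ and with $B=\{1^+\}$. At stage $d=0,\dots,D$, add to $B$ a literal for each $i\ne1$ such that $\alpha_i$ has level $d$, and pass to the point given by Lemma~\ref{lem.hide}. The signs may be chosen in the light of the current values of the members of $F_d$, and these values never change afterwards. At the last point, $\Box\alpha_i$ holds iff $\alpha_i$ holds and $i^+\in B$.

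The formula $\sigma(\beta_{l,z,\epsilon})$ has the same level as $p\land\sigma(z)$. Let $e_l$ be the largest of these levels for $z\in Z_l$. At stage $e_l$, the values of all $\sigma(z)$ with $z\in Z_l$ are fixed. So a winning strategy for the universal player prescribes a value for $y_l$. Give the formulas $\sigma(\beta_{l,z,\epsilon})$ of level $e_l$ the sign corresponding to that value, and give those of smaller level the sign $+$.

For each $z$, exactly one of $\sigma(\beta_{l,z,0})$ and $\sigma(\beta_{l,z,1})$ holds at the last point. By the displayed equivalences, each $\sigma(y_l)$ therefore takes the prescribed value there. Hence $\sigma(\theta)$ is false at that point, a contradiction.
\end{proof}

On formulas of depth one, the translations of Prop.~\ref{prop.variants} take polynomial time. So parts 1 and 2 of Thm.~\ref{thm.main} are now proved. For part 3 we use the following result.

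\begin{fact}\label{fact.K}\cite[Thm.~3.13]{Pawlowski}
Unifiability in the normal modal logic ${\bf K}$ is undecidable.
\end{fact}

\begin{proposition}\label{prop.undec}
Let $O\in\{\Box,\bullet,W\}$ and $\{m,c\}\subseteq\Pi\subseteq\{m,c,n\}$. Then unifiability with parameters in $\Lambda(O,\Pi)$ is undecidable, and hence so is admissibility with parameters.
\end{proposition}

\begin{proof}
Take a fresh parameter $p$. For $\gamma\in\{p,\neg p\}$, define
\[
\lr{\gamma}\phi=\begin{cases}
\gamma\land\Box\top\land\Diamond(\neg\gamma\land\phi)&\text{if }O=\Box,\\
\gamma\land\circ\top\land\bullet\neg(\neg\gamma\land\phi)&\text{if }O=\bullet,\\
\gamma\land W\neg\gamma\land\neg W\neg(\gamma\lor\phi)&\text{if }O=W.
\end{cases}
\]
The first two formulas are equivalent. On $\{m,c\}$-models $\Diamond$ distributes over $\lor$, so the third is equivalent to $\gamma\land\neg\Diamond\gamma\land\Diamond\phi$. In each case $\lr{\gamma}$ distributes over $\lor$, and $\lr{\gamma}\bot$ is unsatisfiable.

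For $\chi\in\Lan(\Box)$ without $p$, obtain $\chi^*$ by replacing each $\Box$ with $\neg\lr{p}\lr{\neg p}\neg$. This operator is normal, so the translation sends theorems of ${\bf K}$ to members of $\Lambda(O,\Pi)$. It also commutes with substitutions. Thus if $\chi$ is unifiable in ${\bf K}$, then $p\to\chi^*$ is unifiable in $\Lambda(O,\Pi)$.

Conversely, let $\sigma$ unify $p\to\chi^*$. Given a relational model $\lr{S,R,V}$, form a relational model on $S\times\{0,1\}$ with arrows $(s,0)\to(s,1)$, and $(s,1)\to(s',0)$ whenever $sRs'$. Let $p$ hold exactly on $S\times\{0\}$, and evaluate the other atoms in the first coordinate. Taking as neighborhoods the supersets of the successor sets, we obtain an $\{m,c,n\}$-model.

For each formula $\phi$ there are $\phi^0,\phi^1\in\Lan(\Box)$, independent of the model, such that $(s,i)\vDash\phi$ iff $s\vDash\phi^i$. To find them, express $O$ by $\Box$ and put $p^0=\top$, $p^1=\bot$, $(\Box\phi)^0=\phi^1$ and $(\Box\phi)^1=\Box\phi^0$, leaving the other atoms and the Boolean connectives unchanged. Moreover, $\lr{p}\lr{\neg p}\phi$ holds at $(s,0)$ iff $\phi$ holds at $(s',0)$ for some $R$-successor $s'$ of $s$. As $\sigma(\chi^*)$ holds at every $(s,0)$, the substitution $x\mapsto\sigma(x)^0$ unifies $\chi$ in ${\bf K}$. Now apply Fact~\ref{fact.K}.
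\end{proof}

This completes the proof of Thm.~\ref{thm.main}.

\section{Adding public announcements}\label{sec.pal}

In the intersection semantics of Ma and Sano~\cite{MS}, announcing $\psi$ in a monotone model restricts the model to $\psi^\M$ and intersects each neighborhood with $\psi^\M$. The formula $[\psi]\phi$ says that if $\psi$ is true, then $\phi$ holds after this update. Over monotone models, the usual reduction axioms for atoms and Boolean connectives are valid, and so is
\[[\psi]O\phi\lra(\psi\to O[\psi]\phi).\]
See~\cite{MS} for $O=\Box$, and~\cite[Sec.~6]{Fan} for $\bullet$ and $W$. With these axioms one can compute the effect of a given announcement, as is done in~\cite{Fan} for $\bullet p$, $\neg\bullet p$ and $Wp$. Our results allow the announcement to be unknown.

\begin{corollary}
Let $O\in\{\Box,\bullet,W\}$. Given $\phi,\chi\in\Lan(O)$, it is decidable in polynomial space whether there is a $\psi\in\Lan(O)$ such that $\phi\to\psi\land[\psi]\chi$ is valid on all monotone models. If there is one, there is one whose depth is at most quadratic in the size of the input.
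\end{corollary}

\begin{proof}
Treat all atoms of $\phi$ and $\chi$ as parameters, and take a variable $x$. Define $\chi^x$ by leaving atoms and Boolean connectives unchanged and putting $(O\theta)^x=O(x\to\theta^x)$. By the reduction axioms and induction on $\chi$, the formula $[\psi]\chi$ is equivalent to the result of substituting $\psi$ for $x$ in $x\to\chi^x$. So the required announcements are exactly the images of $x$ under the unifiers of $\phi\to x\land\chi^x$ in $\Lambda(O,\{m\})$. Apply Thm.~\ref{thm.main}.
\end{proof}

With the goal $\phi\land\circ\phi$, this decides whether one announcement makes $\phi$ known whenever it is true, which is the uniform version of learnability~\cite{vB04,vB09}. With the precondition $W\theta$ and the goal $\neg W\theta$, it decides whether one announcement always removes a false belief that $\theta$.

\section{Conclusion and Future work}\label{sec.conclusion}

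We have shown that admissibility and unifiability with parameters are PSPACE-complete for the logics of $\Box$, $\bullet$ and $W$ over all frames, the $(n)$-frames, the $(m)$-frames and the $(mn)$-frames. For all eight classes given by $(m)$, $(c)$ and $(n)$, we have determined whether unifiability with parameters is decidable. It is undecidable exactly when knowledge or belief both distributes over conjunction and is closed under it.

We have not settled admissibility for ${\bf EC}$, ${\bf ECN}$, ${\bf EC^\circ}$, ${\bf ECN^\circ}$ and ${\bf EC^W}$. There the strategy in Prop.~\ref{prop.nonmon} is only shown to win when it is started in round $0$, which does not suffice to preserve non-validities. Our lower bounds use parameters, so it also remains to find the exact complexity of parameter-free admissibility in ${\bf M}$, ${\bf M^\circ}$ and ${\bf M^W}$. Finally, introspection axioms such as $\Box p\to\Box\Box p$ connect different levels, and it would be interesting to know whether certificates can be adapted to them.

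\end{document}
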